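\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Which Forms of Altruism Guarantee Stability\\ in Additive Coalition Formation Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerkmann, Cramer, and Rothe proposed coalition formation games in which a player combines her own valuation with those of all her friends, inside or outside her coalition, by a sum or by a minimum. We ask which aggregation rules guarantee a stable outcome when valuations are symmetric and additive. We consider all monotone rules that treat friends alike and do not depend on the unit or origin of the scale, on networks in which everybody has at least three friends. Our main result is a dichotomy for the rules that satisfy a mild strictness condition. If utility is a player's own value plus a fixed multiple of the sum of her friends' values, a Nash stable coalition structure always exists. Under every other such rule it can fail to exist, and deciding its existence is NP-hard. For the core the answer is different. No strictly increasing rule guarantees a nonempty core, and among the concave rules that weigh a player's own loss at least as heavily as a friend's, the minimum is the only one that does.
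\end{abstract}

\section{Introduction}

A model of altruism in coalition formation has to say whose well-being a player takes into account and how she aggregates it. In altruistic hedonic games~\cite{AHG}, she looks at the friends in her own coalition and takes an average or a minimum. Kerkmann, Cramer, and Rothe~\cite{KCR} argued that she should look at all her friends. They defined six models of this kind, three based on the sum and three on the minimum, and studied their stability.

The basic reason to prefer one model to another is that it predicts an outcome. With the friend-oriented valuations of~\cite{KCR}, one friend outweighs all enemies, and Nash stability is trivially attainable. As soon as friendships and enmities vary in strength, the choice of model matters.

\begin{example}\label{ex:intro}
In Figure~\ref{fig:intro}, a player's value is the total weight of her edges within her coalition. Suppose each player takes the average or the minimum of her own value and the values of her friends \emph{in the same coalition}. Then somebody always wants to move. If $2$ and $3$ are together, then $1$ leaves if she is with them, and $2$ leaves otherwise. Now let $2$ and $3$ be apart. If $1$ is with one of them and without $4$, then $4$ joins her. In all remaining cases $1$ has utility at most $8/3$, and she obtains $3$ by joining a player in $\{2,3\}$ who is not with~$4$. If instead each player adds the values of \emph{all} her friends to her own, nobody wants to move in $\{\{1,2,4\},\{3\}\}$.
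\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (1) at (0,0) {$1$};
\node (2) at (1.8,0.7) {$2$};
\node (3) at (1.8,-0.7) {$3$};
\node (4) at (-1.8,0) {$4$};
\draw (1)--node[above]{\small$3$}(2);
\draw (1)--node[below]{\small$3$}(3);
\draw (1)--node[above]{\small$1$}(4);
\draw[dashed] (2)--node[right]{\small$-10$}(3);
\end{tikzpicture}
\caption{The game in Example~\ref{ex:intro}. Solid edges join friends.}\label{fig:intro}
\end{figure}

There are many other plausible ways to aggregate. A player might add her friends' average to her own value, give more weight to her less fortunate friends, or mix the sum and the minimum as in the preferences of Charness and Rabin~\cite{CR}. Instead of testing such models one at a time, we take an infinite-dimensional class that contains them all and ask which of its members guarantee stability.

\subsection{Related Work}

Earlier work on altruistic coalition formation fixes the aggregation rule in advance. This is the case for~\cite{AHG,KCR} and for the later proofs that verifying core stability is coNP-complete in the remaining models~\cite{HKR,RS}. Bullinger and Kober~\cite{BK} apply the minimum within a coalition to general cardinal hedonic games and obtain a nonempty core in the limit of iterating this operation.

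For selfish players with symmetric additive valuations, a Nash stable partition always exists~\cite{BJ}, while the core may be empty~\cite{BKS,ABS}. The work closest to ours is by Monaco, Moscardelli, and Velaj~\cite{MMV}, who show that these games keep a potential function when players add a multiple of their friends' values to their own. The easy direction of our dichotomy is essentially their result. We prove the converse.

Characterizations by guaranteed existence of equilibria are known for cost-sharing rules~\cite{CRV,GMW} and for cost functions in weighted congestion games~\cite{HK}. Bil\`o~\cite{Bilo} studies the analogous question for linear altruism in linear congestion games. In social choice, separability and invariance are classical routes to utilitarianism~\cite{Maskin}. Our Lemma~\ref{lem:linear} is in that spirit, but we derive separability from stability and do not assume it. The lexicographic potential in Proposition~\ref{prop:min} is a standard device for group deviations; see Harks, Klimm, and M\"ohring~\cite{HKM}.

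\subsection{Our Contribution}

We study monotone, anonymous, and affinely invariant rules (Definition~\ref{def:agg}) in symmetric additive games in which every player has at least three friends.

First, we prove a dichotomy for all \emph{nondegenerate} rules, which include all rules that are strictly increasing in the player's own value. Such a rule guarantees Nash stability if and only if it is sum-based, with the same coefficient for all players. For every other nondegenerate rule, the existence problem is NP-hard (Theorems~\ref{thm:regular} and~\ref{thm:dichotomy}). No concavity or smoothness is assumed, and the number three cannot be lowered.

Second, we show that a concave rule can guarantee a nonempty core only if a player is never happier than her least happy friend, and that no strictly increasing rule guarantees it. Among the concave rules that weigh a player's own loss at least as heavily as a friend's, exactly one guarantees it: the min-based equal-treatment rule of~\cite{KCR} (Theorem~\ref{thm:core}).

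Under these assumptions, then, the two aggregators of~\cite{KCR} are forced, the sum by individual stability and the minimum by group stability. Our counterexamples use general symmetric weights and make no claim about the friend-oriented special case.

\section{The Model}

\subsection{Coalition Formation with Additive Valuations}

A \emph{game} consists of a finite set $N$ of players, an undirected \emph{network of friends} on $N$, and weights $w_{ij}=w_{ji}$ for $i\ne j$. We require $w_{ij}\ge0$ if $i$ and $j$ are friends and $w_{ij}\le0$ otherwise. The set of friends of $i$ is $F_i$, and $|F_i|$ is her \emph{degree}. A game is \emph{$d$-regular} if all degrees are~$d$. A \emph{coalition structure} is a partition $\Gamma$ of $N$, and $\Gamma(i)$ is the part containing~$i$. The \emph{value} of $i$ is
\[
v_i(\Gamma)=\sum_{j\in\Gamma(i)\setminus\{i\}}w_{ij}.
\]
Weights $|N|$ between friends and $-1$ otherwise give the valuations of~\cite{KCR}.

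\subsection{Rules of Altruism}

We write vectors in $\R^{d+1}$ as $z=(z_0;z_1,\dots,z_d)$ or $(x;y)$. Coordinate $0$ holds the player's own value. The unit vectors are $e_0,\dots,e_d$, the all-ones vector is $\one$, and $\|\cdot\|$ is the maximum norm.

\begin{definition}\label{def:agg}
An \emph{aggregator of degree $d$} is a function $W\colon\R^{d+1}\to\R$ that is
\begin{itemize}
\item \emph{monotone}: nondecreasing in every coordinate;
\item \emph{anonymous}: unchanged when $z_1,\dots,z_d$ are permuted; and
\item \emph{invariant}: $W(az+b\one)=aW(z)+b$ for all $a>0$ and $b\in\R$.
\end{itemize}
For $d\ge1$, it is \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] $W(z+t(e_0+e_1))>W(z)$ for all $z$ and all $t>0$, and
\item[(N2)] $W(-e_0)<0$.
\end{itemize}
A \emph{rule} specifies an aggregator $W_d$ for each degree $d$. The \emph{utility} of a player $i$ of degree $d$ is
\[
u_i(\Gamma)=W_d\bigl(v_i(\Gamma);(v_f(\Gamma))_{f\in F_i}\bigr).
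\]
\end{definition}

Condition (N1) says that a player welcomes a gain that she shares with a friend. Condition (N2) says that she minds being the only one to fall behind. Both hold if $W$ is strictly increasing in~$z_0$. We call $W$ \emph{strictly increasing} if it is so in every coordinate.

An aggregator is \emph{sum-based with coefficient $\lambda\ge0$} if
\[
W(x;y)=\frac{x+\lambda(y_1+\dots+y_d)}{1+\lambda d}.
\]
A rule is \emph{nondegenerate} if all $W_d$ with $d\ge3$ are. It is \emph{sum-based} if all $W_d$ with $d\ge3$ are sum-based with the same coefficient.

The selfish-first (SF), equal-treatment (EQ), and altruistic-treatment (AL) models of~\cite{KCR} involve a large factor $M$. There $M$ grows with $|N|$, whereas we regard it as a fixed parameter. The sum-based models then have coefficients $1/M$, $1$, and $M$. After normalization, the min-based models are
\[
\frac{Mx+\min_jy_j}{M+1},\qquad \min\{x,y_1,\dots,y_d\},\qquad \frac{x+M\min_jy_j}{M+1}.
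\]
All six are concave, and all except min-based EQ are nondegenerate.

\section{Basic Properties and Building Blocks}\label{sec:basic}

\begin{lemma}\label{lem:basic}
Let $W$ be an aggregator of degree $d\ge1$, let $\alpha=-W(-e_0)$, and let $R>0$.
\begin{enumerate}
\item[(a)] We have $\min_j z_j\le W(z)\le\max_j z_j$ and $|W(z)-W(z')|\le\|z-z'\|$.
\item[(b)] If $x\le y$, then $W(x;y,\dots,y)=y-\alpha(y-x)$.
\item[(c)] If (N2) holds, $H>2R/\alpha$, $z_0\le R-H$, and $z_1,\dots,z_d\le R$, then $W(z)<-R$.
\item[(d)] If (N1) holds, there is $\nu>0$ with the following property. From any point of $[-R,R]^{d+1}$, the value of $W$ strictly increases if coordinate $0$ and one other coordinate rise by at least $1/4$ and no coordinate falls by more than~$\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from monotonicity and invariance. In (c), $W(z)\le R-\alpha H$ by~(b). For (d), choose $\nu$ below the minimum of the positive continuous function $W(z+\frac14(e_0+e_1))-W(z)$ on the cube.
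\end{proof}

In a \emph{move}, one player leaves her coalition and joins another one or stays alone. The move is \emph{profitable} if it strictly raises her utility and \emph{harmful} if it strictly lowers it. It is \emph{idle} if she has positive weight to nobody in the coalition she joins. By monotonicity, an idle move is no better than going alone, and it is never profitable for a player whose value is nonnegative.

In our constructions, positive weights indicate friendships and unspecified weights are zero. We use two kinds of friends of weight zero.

A \emph{dummy} has weight zero to everybody. Her value is always zero, and her position affects nobody. We can raise any degree by attaching dummies as leaves. To bring the dummies up to degree $D$, repeat the following step $D-1$ times: add a disjoint copy of the network consisting of dummies, and join each dummy of degree less than $D$ to her copy. In particular, a game of maximum degree at most $d$ can be padded to a $d$-regular game.

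A \emph{spectator of value $\rho>0$} for a player is a friend of that player whose only nonzero weight is a weight $\rho$ to a private partner. The partner has no other nonzero weight either. Under (N1), the two are together whenever no move is profitable, so the spectator has value~$\rho$.

Zero weights are only a convenience. The nonexistence of a stable coalition structure will always be witnessed by finitely many strict inequalities between utilities. It therefore survives small perturbations of the weights, and any way of breaking ties in utility.

\section{Stability}

\begin{definition}
A coalition structure $\Gamma$ is \emph{Nash stable} if no move is profitable. A nonempty set $C\subseteq N$ \emph{blocks} $\Gamma$ if every member of $C$ strictly gains utility when $C$ becomes a coalition and the other players stay where they are. If no set blocks $\Gamma$, it is \emph{core stable}.
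\end{definition}

These are the notions used in~\cite{KCR}. Table~\ref{tab:results} summarizes the results of this section.

\begin{table}[ht]
\centering
\caption{Existence of stable coalition structures in games of minimum degree at least three}\label{tab:results}
\begin{tabular}{lll}
\toprule
Rule & Nash stability & Core stability\\
\midrule
Sum-based & guaranteed & may fail\\
Min-based SF or AL, fixed $M$ & may fail, NP-hard & may fail\\
Any other nondegenerate rule & may fail, NP-hard & may fail$^{*}$\\
Min-based EQ & guaranteed (singletons) & guaranteed\\
\bottomrule
\multicolumn{3}{l}{\footnotesize $^{*}$Shown for concave rules and for strictly increasing rules.}
\end{tabular}
\end{table}

\subsection{Nash Stability}

Consider a player $i$ of degree $d$ whose aggregator is sum-based with coefficient $\lambda$. When she moves, a friend $f$ whom she joins or leaves gains or loses exactly $w_{if}$. Hence $(1+\lambda d)u_i$ changes by the same amount as
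\begin{equation}\label{eq:effective}
(1+\lambda)\sum_{j\in\Gamma(i)\cap F_i}w_{ij}+\sum_{j\in\Gamma(i)\setminus(F_i\cup\{i\})}w_{ij}.
\end{equation}

\begin{proposition}[cf.~\cite{BJ,MMV}]\label{prop:sum}
If all players have sum-based aggregators with the same coefficient $\lambda$, a Nash stable coalition structure exists.
\end{proposition}

\begin{proof}
Multiply the weights between friends by $1+\lambda$. By~\eqref{eq:effective}, each profitable move increases the total modified weight within coalitions.
\end{proof}

\begin{theorem}\label{thm:regular}
Let $W$ be a nondegenerate aggregator of degree $d\ge3$. Every $d$-regular game has a Nash stable coalition structure under $W$ if and only if $W$ is sum-based.
\end{theorem}

The idea is to let one player choose between two coalitions. If a third party can reverse her choice by changing the value of one of her friends, we make the two players chase each other. If no such reversal is possible, $W$ has to be linear.

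We first fix constants that depend only on $W$. Let $\alpha=-W(-e_0)$ and $\gamma=W(e_0+e_1)$, both in $(0,1]$. Put $R=5/\gamma+10$, take $\nu$ from Lemma~\ref{lem:basic}(d), and set
\[
\mu=\min\{1/10,\nu/4\},\qquad\theta=\min\{\mu/2,\alpha/4\}.
\]
For $z\in\R^{d+1}$ and $t\in\R$, let
\[
o(z,t)=\bigl(t-\tfrac12;\ 1+\mu,\ 1-3\mu,\ 2+t,\ z_4,\dots,z_d\bigr).
\]
A \emph{reversal} is a triple $(z,t,s)$ with $\|z-2\cdot\one\|\le\theta$, $\alpha/2\le t\le5/\gamma$, and $|s|\le\theta$ such that one of the numbers
\begin{equation}\label{eq:reversal}
W(z)-W(o(z,t)),\qquad W(z+se_3)-W(o(z,t)+se_3)
\end{equation}
is positive and the other is negative. Theorem~\ref{thm:regular} follows from Proposition~\ref{prop:sum} and the next two lemmas, in which $W$ is as in the theorem.

\begin{lemma}\label{lem:linear}
If $W$ has no reversal, then $W$ is sum-based.
\end{lemma}

\begin{proof}
Let $\|z-2\cdot\one\|\le\theta$. By Lemma~\ref{lem:basic},
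\[
W(o(z,\alpha))\le W(-\tfrac12;2,\dots,2)+\alpha+\theta=2-\tfrac32\alpha+\theta<W(z).
\]
Also $W(o(z,4/\gamma))\ge W\bigl(\frac4\gamma(e_0+e_3)-\frac12\one\bigr)=\frac72>W(z)$. Hence $W(o(z,t))=W(z)$ for some $t\in[\alpha,4/\gamma]$. For this $t$ and every $|s|\le\theta$, the second number in~\eqref{eq:reversal} is zero as well. Indeed, the first number is strictly decreasing in $t$ by (N1), so otherwise a small change of $t$ would produce a reversal.

Now let $z'$ also lie within $\theta$ of $2\cdot\one$, agree with $z$ in coordinates $4,\dots,d$, and satisfy $W(z')=W(z)$. Then $o(z',t)=o(z,t)$, and therefore
\[
W(z+se_3)=W(o(z,t)+se_3)=W(z'+se_3).
\]
The maps $z\mapsto2\cdot\one+az$ with small $a>0$ remove the restrictions on the size of $z$, $z'$, and $s$, by invariance. Using anonymity, we obtain the following statement.
\begin{quote}
If $z,z'\in\R^{d+1}$ differ only in coordinates $0$ and $1$ and $W(z)=W(z')$, then $W(z+se_j)=W(z'+se_j)$ for all $s\in\R$ and $j\in\{1,\dots,d\}$.
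\end{quote}

Since $W(e_1)\ge0$ and $W(e_1-\lambda e_0)\le1-\alpha\lambda$ for $\lambda\ge0$, there is $\lambda\ge0$ such that $p=e_1-\lambda e_0$ satisfies $W(p)=0$. Thus $W(ap)=W(0)$ for all $a>0$. This equality persists when we add multiples of $e_1,\dots,e_d$ and $\one$ to both arguments, one at a time. These vectors span $\R^{d+1}$, so $W(z+ap)=W(z)$ for all $z$ and all $a>0$, and hence for all real~$a$. By anonymity, $W$ is constant in each direction $e_j-\lambda e_0$. So $W(x;y)$ depends only on $x+\lambda\sum_jy_j$. This quantity is the same for $(x;y)$ and for $c\one$, where $c=(x+\lambda\sum_jy_j)/(1+\lambda d)$. Hence $W(x;y)=c$.
\end{proof}

\begin{lemma}\label{lem:chase}
If $W$ has a reversal, then some $d$-regular game has no Nash stable coalition structure.
\end{lemma}

\begin{proof}
Let $(z,t,s)$ be a reversal, so $s\ne0$. Put $o=o(z,t)$, $\rho=z_3-\frac32$, and $r=z_3+\max\{s,0\}-1$. Choose $\eta\in(0,|s|]$ with
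\begin{equation}\label{eq:eta}
W(\eta-|s|;\,r+\eta,\dots,r+\eta)=W(0;\,r,\,r+\eta,\dots,r+\eta).
\end{equation}
This is possible by continuity: the left side is the smaller one at $\eta=0$, and it is at least the right side at $\eta=|s|$. Choose $0<\varepsilon\le|s|$ such that both numbers in~\eqref{eq:reversal} exceed $4\varepsilon$ in absolute value, and choose $H>2R/\alpha$.

The game has nine main players $i,f_1,f_2,a,g,b,c,k,m$; see Figure~\ref{fig:chase}. One of $i$ and $k$, specified at the end, is the \emph{trigger}~$\tau$. The weights are as follows.
\[
\begin{array}{ll@{\qquad}ll@{\qquad}ll}
\multicolumn{4}{l}{\text{Positive weights}}&\multicolumn{2}{l}{\text{Negative weights}}\\[2pt]
if_1: & z_1-1-\mu & gb: & 1 & ia: & z_0-z_1-z_2+2-2\mu\\
if_2: & z_2-1+3\mu & gc: & r & ib: & z_3-5/2\\
ig: & 2+t-z_3 & bk: & \alpha\varepsilon/2 & ik: & -\varepsilon\\
f_1f_2: & 1-3\mu & cm: & \eta & gm: & -|s|+\alpha\varepsilon/8\\
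f_1a: & 4\mu & & & \tau m: & -\alpha\varepsilon/4\\
 & & & & gf_1,\ gf_2: & -H
\end{array}
\]
The signs follow from the choice of $\theta$. In particular, $-\frac72\mu\le w_{ia}\le-\frac12\mu$. We give $i$ spectators of values $z_4,\dots,z_d$. Player $k$ gets $d-1$ spectators of value $\rho$, and $m$ gets $d-1$ spectators of value $r+\eta$. Dummies make the game $d$-regular. Apart from the weights $-H$, the absolute weights at any player sum to at most~$R$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (i) at (0,0) {$i$};
\node (f1) at (-2.2,0.6) {$f_1$};
\node (f2) at (-2.2,-0.6) {$f_2$};
\node (a) at (-1.2,1.5) {$a$};
\node (g) at (2.2,0) {$g$};
\node (b) at (1.5,1.3) {$b$};
\node (k) at (0.1,1.6) {$k$};
\node (c) at (3.7,0.6) {$c$};
\node (m) at (3.7,-0.6) {$m$};
\draw (i)--(f1) (i)--(f2) (f1)--(f2) (f1)--(a) (i)--(g) (g)--(b) (g)--(c) (b)--(k) (c)--(m);
\draw[dashed] (i)--(a) (i)--(b) (i)--(k) (g)--(m);
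\end{tikzpicture}
\caption{The main players in Lemma~\ref{lem:chase}. Solid edges have positive weight and dashed edges negative weight. The pairs $gf_1$, $gf_2$, and $\tau m$ are not drawn.}\label{fig:chase}
\end{figure}

Suppose $\Gamma$ is Nash stable. Then all spectators have their intended values.

\smallskip\noindent\textbf{Step 1:} \emph{Player $g$ is with neither $f_1$ nor $f_2$.}
The values of her friends always lie in $[-R,R]$. If she were with $f_1$ or $f_2$, her utility would be below $-R$ by Lemma~\ref{lem:basic}(c), and she would gain by going alone. Consequently, all values in $\Gamma$ lie in $[-R,R]$.

\smallskip\noindent\textbf{Step 2:} \emph{Players $f_1,f_2,a$ share a coalition $A$, and $g,b,c$ share a coalition $B\ne A$.}
If $f_1$ and $f_2$ are apart, one of them is not with $i$. By joining the other she raises both their values by at least $1-7\mu\ge1/4$. The only friend who can lose is $a$, by $4\mu\le\nu$. So the move is profitable by Lemma~\ref{lem:basic}(d). Likewise, if $b$ or $c$ is not with $g$, then joining $g$ raises her own value and that of $g$ by at least $1/4$, and it costs $k$ or $m$ at most $\theta\le\nu$. Finally, if $a$ is not with $f_1$, joining $f_1$ raises both their values and lowers the value of no friend of $a$. This is profitable by (N1).

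\smallskip\noindent\textbf{Step 3:} \emph{Player $i$ is in $A$ or in $B$.}
Otherwise her value is at most zero. Joining $A$ raises her value and that of $f_1$ and lowers the value of none of her friends.

\smallskip\noindent\textbf{Step 4:} \emph{We have $k\in B$ if and only if $i\notin B$.}
If neither is in $B$, then $k$ raises her own value and that of $b$ by joining $B$, which is profitable by (N1). If both are in $B$, the utility of $k$ is at most
\[
W(-\varepsilon;\rho,\dots,\rho)+\alpha\varepsilon/2=W(0;\rho,\dots,\rho)-\alpha\varepsilon/2,
\]
while going alone gives her $W(0;\rho,\dots,\rho)$.

\smallskip\noindent\textbf{Step 5:} \emph{We have $m\in B$ if and only if $\tau\notin B$.}
Outside $B$, the utility of $m$ is at most the right side of~\eqref{eq:eta}, with equality if she is alone. Inside $B$, all her friends have value $r+\eta$. Her own value is then $\eta-|s|+\alpha\varepsilon/8$ if $\tau\notin B$, and $\eta-|s|-\alpha\varepsilon/8$ if $\tau\in B$. The claim follows from~\eqref{eq:eta} and Lemma~\ref{lem:basic}(b).

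\smallskip\noindent\textbf{Step 6:} \emph{Player $i$ has a profitable move.}
Let $s'=\max\{s,0\}$ if $m\notin B$, and $s'=\min\{s,0\}$ if $m\in B$. Adding up weights shows that the vector evaluated by $i$ is within $2\varepsilon$ of $z+s'e_3$ when she is in $A$, and within $2\varepsilon$ of $o+s'e_3$ when she is in~$B$. By~\eqref{eq:reversal} and the choice of $\varepsilon$, she strictly prefers one of the two coalitions when $m\in B$ and the other when $m\notin B$. Which one she prefers does not depend on the choice of~$\tau$.

If she prefers $B$ when $m\in B$, we take $\tau=i$. By Step~5, exactly one of $i$ and $m$ is in $B$, so $i$ wants to move. If she prefers $A$ when $m\in B$, we take $\tau=k$. By Steps~4 and~5, $m\in B$ if and only if $i\in B$, so again $i$ wants to move. This contradicts Nash stability.
\end{proof}

For concave aggregators we can drop nondegeneracy. The only additional cases are stable for a trivial reason.

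\begin{corollary}\label{cor:concave}
A concave aggregator $W$ of degree $d\ge3$ guarantees Nash stability in $d$-regular games if and only if at least one of the following holds:
\begin{enumerate}
\item $W$ is sum-based;
\item $W$ ignores the player's own value, in which case $\{N\}$ is always Nash stable;
\item $W(e_0+e_1)=0$, in which case the partition into singletons is always Nash stable.
\end{enumerate}
\end{corollary}

\begin{proof}
Leaving the grand coalition raises no friend's value, which gives stability in case~2. In case~3, a move from the partition into singletons yields utility at most zero. For the converse, concavity and invariance give $W(z+z')\ge W(z)+W(z')$. So (N1) holds unless we are in case~3. If (N2) fails, then $W(z-te_0)\ge W(z)$ for all $t>0$, and we are in case~2. Otherwise Theorem~\ref{thm:regular} applies.
\end{proof}

\begin{example}
Theorem~\ref{thm:regular} fails for $d=2$. Let $W_2(x;y_1,y_2)=\min\{x,(x+\max\{y_1,y_2\})/2\}$, which is nondegenerate and not sum-based, and let $W_d(x;y)=x$ for $d\ne2$. In any game, let $\Gamma$ maximize the total weight within coalitions. Then all values are nonnegative, and no move raises the mover's value. As utility never exceeds value, a player with $u_i(\Gamma)=v_i(\Gamma)$ has no profitable move.

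Let $i$ have degree two. If both her friends are in $\Gamma(i)$, all her moves are idle. If neither is, then $u_i=v_i=0$. If exactly one friend $f$ is, then $v_i\le w_{if}$. Splitting off $\{i,f\}$ cannot increase the total weight, so $v_i+v_f\ge2w_{if}$. Hence $v_f\ge v_i$ and $u_i=v_i$. Thus $\Gamma$ is Nash stable.
\end{example}

\subsection{The Complexity of Nash Stability}

We now let degrees vary. The rule is fixed and is not part of the input.

\begin{theorem}\label{thm:dichotomy}
Fix a nondegenerate rule, and consider games of minimum degree at least three.
\begin{enumerate}
\item If the rule is sum-based, every game has a Nash stable coalition structure.
\item Otherwise, some game has none, and it is NP-hard to decide whether a given game with rational weights has one.
\end{enumerate}
\end{theorem}

The reduction uses an unstable game that becomes stable when one particular move is prevented.

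\begin{lemma}\label{lem:trap}
For every nondegenerate rule that is not sum-based, there is a game $\mathcal T$ with rational weights and minimum degree at least three that has no Nash stable coalition structure. Moreover, $\mathcal T$ has players $g,m$ and a coalition structure $\Gamma^*$ such that:
\begin{enumerate}
\item[(i)] Player $g$ has three spectators of value $1$.
\item[(ii)] In $\Gamma^*$, player $m$ is alone and has positive weight only to members of $\Gamma^*(g)$.
\item[(iii)] In $\Gamma^*$, every move by a player other than $m$ is harmful, or is an idle move by a player who is alone or has positive value. This stays true if some of the three spectators of $g$ are replaced by dummies.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases below, $\Gamma^*$ keeps dummies alone and pairs spectators with their partners. It suffices to find real weights, since all claims survive a small perturbation of the nonzero weights.

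\smallskip\noindent\textbf{Case 1:} \emph{Some $W_d$ with $d\ge3$ is not sum-based.}
By Lemma~\ref{lem:linear}, $W_d$ has a reversal. Take the game of Lemma~\ref{lem:chase} and give $g$ three spectators of value~$1$. The aggregator of $g$ was used only in Step~1, which still applies if $H$ is large enough for $W_{d+3}$ as well. So no coalition structure is Nash stable.

In $\Gamma^*$, start from the coalitions $A=\{f_1,f_2,a\}$ and $B=\{g,b,c\}$. Add $i$ to the one that she prefers when $m\notin B$. Add $k$ to $B$ if $i\notin B$, and leave $k$ alone otherwise. If $i\in B$, going alone is harmful for her, because she prefers $B$ to $A$ and $A$ to being alone (Step~3). Apart from this, every player is alone or has positive value. It remains to check the moves that are not idle. A move of $i$ between $A$ and $B$ is harmful by Step~6. A move of $f_1$ or $f_2$ to $B$, or of $g$ to $A$, is harmful by Lemma~\ref{lem:basic}(c). A move of $b$ to $\{k\}$, of $c$ to $\{m\}$, or of $k$ to $B$ is the reverse of a move shown to be profitable in Step~2 or Step~4. Players other than $m$ have no further such moves.

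\smallskip\noindent\textbf{Case 2:} \emph{All $W_d$ with $d\ge3$ are sum-based, but two of their coefficients satisfy $\lambda_d<\lambda_{d'}$.}
Take players $g,p,m$ with weights $w_{gp}>w_{gm}>0>w_{pm}$ such that
\[
(1+\lambda_d)\,w_{gp}<-w_{pm}<(1+\lambda_{d'})\,w_{gm}.
\]
Give $g$ her three spectators, and use dummies to give $p$ degree $d$ and $m$ degree~$d'$. We apply~\eqref{eq:effective}. If $g$ is not with $p$, she gains by joining $p$. If $g$ and $p$ are together without $m$, then $m$ gains by joining them. If all three are together, $p$ gains by leaving. So no coalition structure is Nash stable. In $\Gamma^*$, take the coalitions $\{g,p\}$ and $\{m\}$. The only move to check is that of $g$ to $\{m\}$, and it is harmful.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
By Proposition~\ref{prop:sum} and Lemma~\ref{lem:trap}, only hardness remains. Satisfiability is NP-complete for formulas in which every clause has three distinct variables and every variable occurs at most four times~\cite{Tovey}. After repeatedly removing clauses with pure literals, we may assume that each variable occurs with both signs.

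Create a \emph{variable player} for each variable. For each clause take a copy of $\mathcal T$, and replace the three spectators of $g$ and their partners by three \emph{literal players}, one for each literal of the clause. The remaining non-dummy players of the copy are its \emph{clause players}. Add the following weights.
\begin{itemize}
\item A literal player has weight $1$ to her variable player and weight $\zeta>0$ to the player $g$ of her clause.
\item She has weight $-H_1$ to the player $m$ of her clause and to all players of the complementary literal.
\item A variable player has weight $-H_2$ to all clause players of the clauses containing her variable.
\end{itemize}
Raise all degrees below three to three with dummies. We choose $\zeta$ sufficiently small, then $H_1$ sufficiently large, and then $H_2$ sufficiently large. Every player has a bounded degree and a bounded number of nonzero weights, so these constants can be chosen independently of the formula. We show that the formula is satisfiable if and only if the game has a Nash stable coalition structure.

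\smallskip\noindent\emph{Only if:}
Given a satisfying assignment, arrange the clause players of each copy as in $\Gamma^*$. Put each true literal player with her $g$, and let each variable player form a coalition with her false literal players.

Variable and literal players have positive values, so we need only check their moves that are not idle. Such a move costs a variable player at least $H_2$ and a true literal player at least $H_1$. It is harmful by Lemma~\ref{lem:basic}(c). A false literal player can only move to her $g$, and the reverse of this move is profitable by Lemma~\ref{lem:basic}(d).

Each $\Gamma^*(g)$ has received a true literal player. So the only move of $m$ that is not idle costs her at least $H_1$ and is harmful. A move of $g$ to one of her false literal players costs her $H_2$ and is harmful too. All other moves of clause players out of their copy are idle, and hence no better than going alone. Finally, consider a move within the copy, including going alone, by a clause player other than $m$. Her utilities before and after it are within $3\zeta$ of those in Lemma~\ref{lem:trap}(iii), where true literal players count as dummies. So harmful moves remain harmful, and the other moves remain idle moves of players with nonnegative value.

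\smallskip\noindent\emph{If:}
Let $\Gamma$ be Nash stable. The values of the friends of a variable player are bounded independently of $H_2$. By Lemma~\ref{lem:basic}(c), no coalition contains a pair of weight $-H_2$. It follows that the values of the friends of a literal player are bounded independently of $H_1$ and $H_2$. So no coalition contains a pair of weight $-H_1$ either.

Set a variable to false if her coalition contains a player of its positive literal, and to true otherwise. Then a false literal player has negative weight to nobody in the coalition of her variable player. She must belong to that coalition. Otherwise, joining it would raise her value by at least $1-\zeta$ and that of the variable player by $1$, while costing $g$ at most $\zeta$, which is profitable by Lemma~\ref{lem:basic}(d).

Suppose all three literals of a clause are false. Then its literal players have value $1$, and neither they nor their variable players share a coalition with its clause players. All other players outside the copy have weight zero to these clause players. The clause players therefore face exactly the game $\mathcal T$, with the three spectators of $g$ at value $1$. One of them has a profitable move, a contradiction. So the assignment satisfies the formula.
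\end{proof}

\subsection{Core Stability}

We begin with the positive side, which relies on players caring about the friends they leave behind.

\begin{proposition}\label{prop:min}
If every player aggregates by $\min\{x,y_1,\dots,y_d\}$, then every game has a core stable coalition structure.
\end{proposition}

\begin{proof}
Choose $\Gamma$ so that the list of values, sorted increasingly, is lexicographically largest. Suppose $C$ blocks $\Gamma$. Let $S$ consist of the members of $C$ and all their friends, and let $t=\min_{j\in S}v_j(\Gamma)=\min_{i\in C}u_i(\Gamma)$. After the deviation, all values in $S$ exceed $t$. A player outside $S$ loses only non-friends, so her value does not fall. Thus for each $t'\le t$ the number of values that are at most $t'$ does not increase, and for $t'=t$ it decreases. This contradicts the choice of~$\Gamma$.
\end{proof}

\begin{theorem}\label{thm:core}
Let $W$ be an aggregator of degree $d\ge3$. Say that $W$ \emph{guarantees the core} if every $d$-regular game has a core stable coalition structure under $W$.
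\begin{enumerate}
\item If $W$ is strictly increasing, it does not guarantee the core.
\item If $W$ is concave and guarantees the core, then $W(x;y)\le\min_jy_j$ for all $(x;y)$.
\item If $W$ is concave and $W(-e_0)\le W(-e_1)$, then $W$ guarantees the core if and only if $W(x;y)=\min\{x,y_1,\dots,y_d\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be concave or strictly increasing. Choose $\sigma\in\{-1,1\}$ to maximize $\beta=|W(\sigma e_1)|\in[0,1]$. If $W$ is concave, then $W(e_1)+W(-e_1)\le0$, and we take $\sigma=-1$. If $W$ is strictly increasing, then $0<\beta<1$.

Suppose first that $\beta=1$, so that $W$ is concave and $W(-e_1)=-1$. For any $z$ with largest entry $\bar z$ and any $j\ge1$, we have $z\le\bar z\one-(\bar z-z_j)e_j$, and hence $W(z)\le z_j$. If $W(-e_0)\le W(-e_1)$, the same holds for $j=0$, and $W$ is the minimum by Lemma~\ref{lem:basic}(a). In view of Proposition~\ref{prop:min}, all three statements follow once we construct a $d$-regular game with an empty core whenever $\beta<1$.

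\smallskip\noindent\textbf{Case 1:} $\beta=0$.
Here $W$ is concave and $W(z-te_j)\ge W(z)+tW(-e_j)=W(z)$ for $j\ge1$ and $t>0$. So $W$ ignores all friends, and $W(x;y)=x$. We use a degree-three variant of the examples in~\cite{BKS,ABS}. Take six players with
\[
w_{12}=30,\quad w_{23}=25,\quad w_{13}=20,\quad w_{34}=46,\quad w_{45}=47,\quad w_{56}=48,\quad w_{61}=49,
\]
and weight $-100$ on the other pairs. Add dummies, which we ignore. A core stable structure has no negative pair within a coalition, since such a player would have negative value. Arrange the sets $\{1,2,3\},\{3,4\},\{4,5\},\{5,6\},\{6,1\}$ in a cycle. A member of one of these sets gets strictly less in every other coalition, except possibly in the next set of the cycle. So a set blocks unless it or its successor is formed. Consecutive sets intersect, so exactly one of any two consecutive sets is formed. This is impossible on a cycle of length five.

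\smallskip\noindent\textbf{Case 2:} $0<\beta<1$.
We build a prisoner's dilemma between two groups of players. Put
\[
U(x;y,y')=W(x;\underbrace{x,\dots,x}_{d-2},y,y'),\qquad\omega=|U(\sigma;0,0)|.
\]
Since $d\ge3$, monotonicity gives $\beta\le\omega\le1$. Let $K$ be large. By invariance, whenever $|x-y|<K$,
\begin{align}
U(x;x,\sigma K+y)&=\sigma\beta K+(1-\beta)x+\beta y,\label{eq:pivot}\\
U(\sigma K+x;y,y)&=\sigma\omega K+\omega x+(1-\omega)y.\label{eq:center}
\end{align}
Define $\varphi=U(1;0,\sigma K+1)-\beta(\sigma K+1)$. By~\eqref{eq:pivot} and monotonicity, $0\le\varphi\le1-\beta$. Scaling the argument of $U$ by $(\sigma K+2)/(\sigma K+1)$ and applying Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:both}
U(1;0,\sigma K+2)=\varphi+\beta(\sigma K+2)+O(1/K).
\end{equation}
Set $q=(\varphi+\frac32\beta)/(1-\beta)$ and $H=3+(q+1)/\beta$. Both are bounded independently of $K$, and
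\begin{equation}\label{eq:q}
\tfrac32\beta\le(1-\beta)q\le1+\tfrac12\beta.
\end{equation}

The network consists of six cliques of $d-1$ players, called \emph{blocks}, in the cyclic order $L,P,Z,P',L',E$. Consecutive blocks are joined by perfect matchings of friendships, so the game is $d$-regular. Block $Z$ has \emph{level} $\ell_Z=2+\sigma$, and all other blocks have level~$2$. The weights are:
\begin{itemize}
\item $\ell_XK/(d-2)$ on each edge within a block $X$;
\item $q$ on the matchings $LP$ and $L'P'$, $1$ on the matchings $PZ$ and $P'Z$, and $0$ on the matchings at~$E$;
\item $-H$ on every pair between $Z$ and $L\cup L'$.
\end{itemize}
We show that every coalition structure is blocked if $K$ is large enough.

\smallskip\noindent\emph{Some block is split between coalitions.}
Let $h=1/(d-2)$. We first claim that every block $X$ with neighbors $Y,Y'$ satisfies
\begin{equation}\label{eq:rigid}
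U(\ell_X-h;\ell_Y,\ell_{Y'})<U(\ell_X;\ell_Y,\ell_{Y'}).
\end{equation}
This is clear if $W$ is strictly increasing. If $W$ is concave, then $\sigma=-1$, and for $X\notin\{P,P'\}$ the two sides differ by $\omega h>0$. For $P$ and $P'$, subtract $2$ from all coordinates. The right side becomes $-\beta$, and the left side becomes $W(-h;-h,\dots,-h,0,-1)$. Average this vector over the permutations of coordinates $1,\dots,d-1$. With $h'=1/(d-1)$, concavity, anonymity, and monotonicity bound the left side by
\[
W(-h';-h',\dots,-h',-1)=-\beta-(1-\beta)h'<-\beta.
\]
This proves~\eqref{eq:rigid}.

Now let the union of all split blocks deviate. Before the deviation, all members of a split block $X$ have value at most $(\ell_X-h)K+O(1)$, and all members of any block $Y$ have value at most $\ell_YK+O(1)$. Afterwards no block is split, and all values in each block $Y$ are $\ell_YK+O(1)$. By~\eqref{eq:rigid}, every deviator gains when $K$ is large.

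\smallskip
From now on no block is split. All members of a block $X$ then have the same value $\ell_XK+x$, and we call $x$ the \emph{surplus} of~$X$.

\smallskip\noindent\emph{Block $Z$ is with $L$ or $L'$.}
The surplus of $Z$ is at most $2-H$, and those of $P$ and $P'$ always lie in $[0,q+1]$. Use~\eqref{eq:center} and omit the constant $2K+\sigma\omega K$. The members of $Z$ have utility at most $\omega(2-H)+q+1<0$. On their own they get at least~$0$. So $Z$ blocks.

\smallskip
In the remaining structures, $Z$ is with neither $L$ nor $L'$. Let $\chi=1$ if $P'$ is with $Z$, and $\chi=0$ otherwise. By~\eqref{eq:pivot} and~\eqref{eq:both}, the utility of the members of $P$, less the constant $2K+\sigma\beta K$, is
\begin{equation}\label{eq:pd}
\begin{cases}
\varphi+\frac32\beta+\beta\chi&\text{if $P$ is with $L$},\\
\varphi+\beta+\beta\chi+O(1/K)&\text{if $P$ is with $Z$},\\
\beta\chi&\text{otherwise}.
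\end{cases}
\end{equation}
The symmetric statement holds for $P'$.

\smallskip\noindent\emph{Block $P$ is not with $L$.}
Let $L\cup P$ deviate. This leaves $\chi$ unchanged, so the members of $P$ gain by~\eqref{eq:pd}. Less the constant $2K$, the utility of the members of $L$ changes from at most $U(0;1,0)\le\beta$ to $U(q;q,0)\ge(1-\beta)q\ge\frac32\beta$. So $L\cup P$ blocks. Symmetrically, $L'\cup P'$ blocks if $P'$ is not with~$L'$.

\smallskip\noindent\emph{Block $P$ is with $L$, and $P'$ is with $L'$.}
Let $P\cup Z\cup P'$ deviate. By~\eqref{eq:pd}, the members of $P$ and $P'$ go from $\varphi+\frac32\beta$ to $\varphi+2\beta+O(1/K)$. By~\eqref{eq:center} and~\eqref{eq:q}, the members of $Z$ go from $(1-\omega)q\le1+\frac12\beta$ to $2\omega+(1-\omega)\ge1+\beta$. So $P\cup Z\cup P'$ blocks, and the core is empty.
\end{proof}

By statement~2, a concave aggregator of degree $d\ge3$ that guarantees the core satisfies $W(e_0+e_1)=0$. It therefore falls under case~3 of Corollary~\ref{cor:concave}: no single player ever gains by leaving the partition into singletons.

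\begin{example}
Concavity cannot be dropped from statements~2 and~3, because $\max\{x,y_1,\dots,y_d\}$ also guarantees the core. To see this, repeatedly pick a remaining player whose total weight to her remaining friends is largest, and let her form a coalition with these friends. Given a set $C$ of deviators, consider the first coalition formed that meets $C$, and let $V$ be the value of the player picked at that step. The deviation leaves all earlier coalitions unchanged, and no player outside them can get a value above $V$. A deviator from that first coalition already has utility at least $V$, so she does not gain.
\end{example}

\section{Conclusions and Open Problems}

We have treated the rule of altruism as the unknown, in symmetric additive games of minimum degree at least three. Among nondegenerate rules, only the sum-based ones guarantee Nash stability, and every other rule makes its existence NP-hard to decide. Among concave rules that weigh a player's own loss at least as heavily as a friend's, only the minimum guarantees the core.

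Our classification for the core is not complete. Among concave aggregators, we have not settled those that satisfy $W(x;y)\le\min_jy_j$ but differ from the minimum. The main example is the entirely selfless aggregator $\min_jy_j$. Aggregators that are neither concave nor strictly increasing also remain to be classified, as do nonconcave degenerate aggregators for Nash stability. Finally, we ask whether Theorem~\ref{thm:regular} has an analogue for continuous, strictly increasing aggregators without invariance.

\end{document}
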